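# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR LOCAL LEAST ABSOLUTE DEVIATIONS UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall, Peng and Yao stated a central limit theorem for the local-linear least-absolute-deviations estimator of a conditional median, computed from a stationary, strongly mixing time series. As stated the theorem is false, and we give counterexamples that call for three repairs. The conditional density must be jointly continuous. Visits of the design to the smoothing window must not cluster. A term of order $o(h^2)$ must be kept in the centring, although it may be dropped when $nh^5=O(1)$. We give a short, self-contained proof of the repaired theorem. It holds at the original mixing rate, without moment conditions, and for all bandwidths with $h\to0$ and $nh\to\infty$. The proof uses no convexity lemma, uniform approximation, truncation or blocking.

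**Keywords.** Central limit theorem, conditional median, heavy tail, least absolute deviations, local-linear regression, strong mixing.

**Short title.** Local least absolute deviations

## 1 Introduction

The conditional median of a heavy-tailed time series can serve as a predictor even when the conditional mean does not exist. Hall, Peng and Yao (2002), hereafter HPY, estimated it by fitting a line locally in $L_1$. Their main result, Theorem 1, asserts that under strong mixing the estimator is asymptotically normal, with the bias and variance it would have for independent data. Our aim is to establish this by elementary means. We cite the manuscript version of HPY, and do not treat their second theorem, on least squares.

HPY expand the criterion quadratically and bound the remainder by a moment inequality for mixing variables. They then make the expansion uniform by the convexity lemma, and quote a central limit theorem. A further step, based on truncation, deals with infinite means.

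We work instead with the gradient of the criterion, which is a sum of bounded terms whatever the tails of the data. Two short lemmas suffice. The first locates the minimiser from the gradient at finitely many points. The second shows that a bounded sum confined to the smoothing window has the limit it would have under independence. It supplies both the normal limit and the negligibility of the remainder.

The statement of HPY cannot be proved as it stands. Their conditions allow observations to be repeated, which inflates the variance. They also allow bandwidths so large that higher-order bias dominates, and their smoothness condition is insufficient if read one variable at a time. Section 3.2 gives a counterexample for each defect. The repaired result is Theorem 1 below. Its one new restriction on dependence holds whenever pairs of design points have uniformly bounded densities.

Local polynomial quantile and M-estimators for mixing data have also been studied by Honda (2000), Cai and Xu (2008) and Kong, Linton and Xia (2010). The proofs known to us in this area make a local expansion uniform in the parameter, by convexity or by a maximal inequality, and then use a separate limit theorem for mixing arrays. The shortest route to the first step is that of Pollard (1991) and Hjort and Pollard (1993), and our Lemma 1 is a gradient counterpart of the latter authors' Basic Corollary. Testing a solution against the gradient at other points is the device of Minty (1962). Monotone gradients were used in statistics by Huber (1964), Jurečková (1977) and Niemiro (1992), among others. Centring at the population solution follows Guerre and Sabbah (2012).

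Lemma 2 belongs to the dependent Lindeberg method; see Rio (1995). Its two telescoping sums are not new. The first appears in Lemma 3 of Bardet, Doukhan, Lang and Ragache (2008). A version of the second was used by El Machkouri (2011), who proved normality of kernel density estimators without blocks when $nh\to\infty$. The resulting bound resembles the inequality of Newman (1980) for associated variables. Our contribution is to put these ideas in a form that yields the whole theorem directly. No result from these papers is assumed.

## 2 Definition of the estimator

Let $\{(X_t,Y_t)\}$ be a strictly stationary process in $R^2$, observed for $1\le t\le n$. For prediction $m$ steps ahead one takes $X_t=Y_{t-m}$. Write $f$ for the density of $X_t$, $g(\cdot|v)$ for the density of $Y_t$ given $X_t=v$, and $\mu(v)$ for the median of $g(\cdot|v)$.

Fix a point $x$. Given a kernel $K$ and a bandwidth $h$, let $(\hat\theta_1,\hat\theta_2)$ be any measurable minimiser of
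$$
\sum_{k=1}^n |Y_k-\theta_1-\theta_2(X_k-x)|\,K\Big(\frac{X_k-x}{h}\Big), \tag{2.1}
$$
and put $\hat\mu(x)=\hat\theta_1$. The minimum is attained because (2.1) is non-negative and piecewise linear.

## 3 Asymptotic normality

### 3.1 Main result

As in HPY, dots denote derivatives, and
$$
g_\mu(x)=g\{\mu(x)|x\},\quad \kappa_1=\int K^2,\quad \sigma_0=\int u^2K(u)\,du,\quad \sigma(x)^2=\frac{\kappa_1}{4f(x)g_\mu(x)^2}.
$$
The strong mixing coefficient $\alpha(j)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $k$, all events $A$ determined by the process up to time $k$, and all events $B$ determined by it from time $k+j$ onwards. We impose the following conditions.

(C1) The function $f$ is positive and continuous at $x$. The function $(y,v)\mapsto g(y|v)$ is positive and continuous at $(\mu(x),x)$. The function $\mu$ is twice differentiable at $x$.

(C2) $K$ is a bounded, symmetric probability density vanishing outside an interval $[-c,c]$.

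(C3) $\sum_{j\ge1}\alpha(j)^{\delta_0/(1+\delta_0)}<\infty$ for some $\delta_0\in(0,1)$.

(C4) $h=h(n)\to0$ and $nh\to\infty$.

(C5) With $p_j=P(|X_1-x|\le ch,\ |X_{1+j}-x|\le ch)$,
$$\sum_{1\le j\le h^{-\delta_0}}p_j=o(h).$$

Remark 1: *Relation to the conditions of HPY.* Conditions (C2) and (C3) are theirs. The normalisation $\int K=1$ is implicit in their formulae, and $\delta_0>0$ is assumed in their proof. Condition (C4) is weaker than their requirement that $\liminf nh^{1+2\delta_0}>0$. Condition (C1) drops their moment assumption and their derivatives of $f$ and $g$, but makes explicit that $g$ is continuous in both arguments together. Condition (C5) is additional.

Remark 2: *The no-clustering condition.* Suppose the pairs $(X_1,X_{1+j})$ have densities that are bounded near $(x,x)$, uniformly in $j$, as is customarily assumed in kernel smoothing. Then $p_j\le Ch^2$, so the sum in (C5) is $O(h^{2-\delta_0})=o(h)$. The same bound holds when $X_t=Y_{t-m}$ and $Y_t$ is a function of the past plus an independent innovation with bounded density. In particular, (C5) is automatic for the stable ARMA models discussed by HPY.

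**Theorem 1.** *Assume (C1)–(C5). There are non-random numbers $r_h=o(h^2)$, determined by $h$, $K$, $x$ and the law of $(X_1,Y_1)$, such that*
$$
\sqrt{nh}\,\big\{\hat\mu(x)-\mu(x)-\tfrac12h^2\sigma_0\ddot\mu(x)-r_h\big\}\xrightarrow{d}N\big(0,\sigma(x)^2\big). \tag{3.1}
$$
*Consequently the conclusion of HPY,*
$$
\sqrt{nh}\,\big\{\hat\mu(x)-\mu(x)-\tfrac12h^2\sigma_0\ddot\mu(x)\big\}\xrightarrow{d}N\big(0,\sigma(x)^2\big), \tag{3.2}
$$
*holds if and only if $\sqrt{nh}\,r_h\to0$. In particular it holds whenever $nh^5=O(1)$.*

Remark 3: *What remains without (C5).* HPY first approximate the estimator by a weighted sum of signs, and then assert a normal limit for that sum. The approximation survives without (C5). Under (C1)–(C3) and their bandwidth condition, it is valid whenever the normalised gradient is tight; see Proposition 1 in the appendix. It is the limit of the sum that can be wrong.

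### 3.2 Counterexamples

In each example $x=0$ and $K$ is any kernel satisfying (C2). All the conditions of HPY hold with $\delta_0=1/2$, their smoothness condition being read one variable at a time in Example 3. Nevertheless (3.2) fails. The claims are verified in section A.4.

Example 1: *Clustering.* Let $X_s'$ and $Y_s'$, for integer $s$, be independent standard normal variables. Let $B_t$ be independent fair 0–1 variables, independent of these. Put
$$(X_t,Y_t)=(X'_{t+B_t},\,Y'_{t+B_t}),\qquad h=n^{-1/5}.$$
The process is stationary, and $\alpha(j)=0$ for $j\ge2$. The limiting variance in (3.2) is $\frac32\sigma(x)^2$. Thus (C5) cannot be omitted.

Example 2: *Large bandwidths.* Take independent pairs with $Y_t=X_t^4+\varepsilon_t$, where $X_t$ and $\varepsilon_t$ are independent and standard normal. Let $h=n^{-1/10}$. Then $\sqrt{nh}\,r_h\to\infty$, so $r_h$ cannot be omitted.

Example 3: *Separate continuity.* Let $g_0$ be the standard normal density. Let $\omega$ be a smooth, even function supported in $[-\frac12,\frac12]$, with $\int\omega=0$, $\omega(0)>0$ and $|\omega|\le g_0(1)$. Take independent pairs with $X_t$ uniform on $[-1,1]$, and
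$$
g(y|0)=g_0(y),\qquad g(y|v)=g_0(y-v)+\omega\{(y-v)/v\}\quad(v\ne0).
$$
For each fixed $y$ the last term vanishes for $v$ near 0, so $g$ is smooth in each argument separately. With $h=n^{-1/5}$ the limiting variance in (3.2) is $\sigma(x)^2/\rho^2$, where $\rho=1+\omega(0)/g_0(0)>1$. Thus joint continuity cannot be replaced by separate continuity.

## Appendix: *Proofs*

The letter $C$ denotes constants that do not depend on $n$ or on summation indices.

### A.1 *Two lemmas*

**Lemma 1.** *Let $\hat\tau_n$, $V_n$ and $\Psi_n(\tau)$, for $\tau\in R^2$, be random vectors in $R^2$, with $\{V_n\}$ tight. Suppose that for each fixed $\tau$,*
$$
\Psi_n(\tau)^T(\hat\tau_n-\tau)\le0\qquad\text{and}\qquad\Psi_n(\tau)=\tau-V_n+o_p(1).
$$
*Then $\hat\tau_n=V_n+o_p(1)$.*

*Proof.* Fix $\epsilon,R>0$, and a finite set $F$ that comes within $\epsilon$ of every point of the disc $|\tau|\le R+3\epsilon$. Consider the event on which $|V_n|\le R$ and $|\Psi_n(\tau)-\tau+V_n|\le\epsilon$ for all $\tau\in F$.

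On this event write $\hat\tau_n-V_n=d\,e$, with $d\ge0$ and $|e|=1$, and choose $\tau\in F$ within $\epsilon$ of $V_n+3\epsilon e$. Then $|\tau-V_n|\le4\epsilon$ and $|\Psi_n(\tau)-3\epsilon e|\le2\epsilon$, so
$$
0\ge\Psi_n(\tau)^T(\hat\tau_n-\tau)=d\,\Psi_n(\tau)^Te-\Psi_n(\tau)^T(\tau-V_n)\ge d\epsilon-20\epsilon^2 .
$$
Hence $d\le20\epsilon$. Since $F$ is finite,
$$\limsup P(|\hat\tau_n-V_n|>20\epsilon)\le\limsup P(|V_n|>R).$$
Now let $R\to\infty$. ∎

For complex variables write $\mathrm{Cov}(A,B)=E(AB)-E(A)E(B)$. If $|A|,|B|\le1$, and $A$ and $B$ are determined by a past and a future that are $j$ steps apart, then
$$|\mathrm{Cov}(A,B)|\le16\,\alpha(j).$$
This is the inequality of Ibragimov (1962). For real variables it follows, with constant 4, on integrating $\mathrm{Cov}\{I(A>y),I(B>y')\}$ over $[-1,1]^2$. For complex variables, separate real and imaginary parts.

**Lemma 2.** *Assume (C3)–(C5), and that $f$ is bounded near $x$. Let $\xi_k=\chi_n(X_k,Y_k)$ be real variables with $|\xi_k|\le C(nh)^{-1/2}I_k$, where $I_k=I(|X_k-x|\le ch)$. If $nE\xi_1\to a$ and $nE\xi_1^2\to v$, then*
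$$\sum_{k=1}^n\xi_k\xrightarrow{d}N(a,v),$$
*where $N(a,0)$ means the point mass at $a$.*

*Proof.* Fix a real $s$, and put $w_k=e^{is\xi_k}$, $\Pi_0=1$ and $\Pi_k=w_1\cdots w_k$. Since $\Pi_{k-1}=1+\sum_{l<k}\Pi_{l-1}(w_l-1)$,
$$
E\Pi_k-Ew_1\,E\Pi_{k-1}=\mathrm{Cov}(\Pi_{k-1},w_k)=\sum_{l<k}\mathrm{Cov}\{\Pi_{l-1}(w_l-1),\,w_k-1\}.
$$
The two arguments of the last covariance have moduli at most $C(nh)^{-1/2}I_l$ and $C(nh)^{-1/2}I_k$, and $EI_k=O(h)$. The term with $k-l=j$ is therefore bounded in modulus by $C(nh)^{-1}(p_j+h^2)$. By mixing it is also bounded by $C(nh)^{-1}\alpha(j)$. Because $|Ew_1|\le1$, these errors at most add as $k$ runs from 1 to $n$. Thus for every $J>0$,
$$
|E\Pi_n-(Ew_1)^n|\le\frac Ch\Big\{\sum_{1\le j\le J}(p_j+h^2)+\sum_{j>J}\alpha(j)\Big\}. \tag{A.1}
$$

Take $J=h^{-\delta_0}$. The first sum is $o(h)$, by (C5) and because $\delta_0<1$. The terms of the series in (C3) are non-increasing and summable, and hence are $o(1/j)$. So $\alpha(j)=o(j^{-1-1/\delta_0})$, and the second sum is $o(J^{-1/\delta_0})=o(h)$.

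Finally, $nE|\xi_1|^3\le C(nh)^{-1/2}\,nE\xi_1^2\to0$. Therefore $n(Ew_1-1)\to isa-\frac12s^2v$, and $E\Pi_n\to\exp(isa-\frac12s^2v)$. ∎

### A.2 *Proof of Theorem 1*

Put $z(u)=(1,\,u/\sqrt{\sigma_0})^T$, so that $\int zz^TK$ is the identity matrix. Let $Z_k$ and $K_k$ be the values of $z$ and $K$ at $(X_k-x)/h$. In terms of $\beta=(\theta_1,\,h\sqrt{\sigma_0}\,\theta_2)^T$ the criterion (2.1) is
$$L(\beta)=\sum_k|\beta^TZ_k-Y_k|\,K_k,$$
and $\hat\mu(x)$ is the first coordinate of its minimiser $\hat\beta$. Write $\phi(v,y)=f(v)g(y|v)$ and $\phi_0=f(x)g_\mu(x)$, and define
$$
\psi_k(\beta)=\frac{\mathrm{sgn}(\beta^TZ_k-Y_k)\,Z_kK_k}{2\phi_0},\qquad H(\beta)=h^{-1}E\psi_1(\beta).
$$
The inequality $|b|-|a|\ge\mathrm{sgn}(a)(b-a)$ gives, for every $\beta$,
$$
\sum_{k=1}^n\psi_k(\beta)^T(\hat\beta-\beta)\le\frac{L(\hat\beta)-L(\beta)}{2\phi_0}\le0. \tag{A.2}
$$

**Step 1: The centre.** Since $\mu(v)$ is the median of $g(\cdot|v)$,
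$$
H(\beta)=\int\Big\{\int_{\mu(x+hu)}^{\beta^Tz(u)}\frac{\phi(x+hu,y)}{\phi_0}\,dy\Big\}\,z(u)K(u)\,du. \tag{A.3}
$$
Let $h\to0$, and let $\beta$ and $\gamma$ tend to $(\mu(x),0)^T$. By (C1) the inner integrand tends to 1, uniformly over the ranges of integration. Hence
$$
H(\beta)-H(\gamma)=\beta-\gamma+o(|\beta-\gamma|). \tag{A.4}
$$

Let $b_h=\big(\mu(x)+\frac12h^2\sigma_0\ddot\mu(x),\ h\sqrt{\sigma_0}\,\dot\mu(x)\big)^T$. By Taylor's theorem, uniformly in $|u|\le c$,
$$
b_h^Tz(u)-\mu(x+hu)=\tfrac12h^2\ddot\mu(x)(\sigma_0-u^2)+o(h^2).
$$
As $\int(\sigma_0-u^2)z(u)K(u)\,du=0$, formula (A.3) gives $H(b_h)=o(h^2)$.

For small $h$, (A.4) shows that $\beta\mapsto\beta-H(\beta)$ is $\frac12$-Lipschitz on the closed disc with centre $b_h$ and radius $2|H(b_h)|$. It moves the centre by $|H(b_h)|$, and so maps the disc into itself. Its fixed point $\beta_h$ satisfies
$$H(\beta_h)=0,\qquad \beta_h-b_h=o(h^2).$$
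Define $r_h$ to be the first coordinate of $\beta_h-b_h$.

**Step 2: The limit.** Put
$$
\hat\tau_n=\sqrt{nh}\,(\hat\beta-\beta_h),\qquad\Psi_n(\tau)=\frac1{\sqrt{nh}}\sum_{k=1}^n\psi_k\Big(\beta_h+\frac{\tau}{\sqrt{nh}}\Big),\qquad V_n=-\Psi_n(0).
$$
By (A.2), $\Psi_n(\tau)^T(\hat\tau_n-\tau)\le0$. Fix $\lambda,\tau\in R^2$. Since $|\psi_k|\le CI_k$, Lemma 2 applies to both of the following choices of $\xi_k$.

(a) Take $\xi_k=-(nh)^{-1/2}\lambda^T\psi_k(\beta_h)$. Then $E\xi_1=0$. The squared sign equals 1 almost surely, so
$$
nE\xi_1^2\to\lambda^T\Sigma\lambda,\qquad\text{where}\quad\Sigma=\frac{f(x)}{4\phi_0^2}\int zz^TK^2 .
$$
As $\lambda$ is arbitrary, $V_n\xrightarrow{d}N(0,\Sigma)$.

(b) Take $\xi_k=(nh)^{-1/2}\lambda^T\{\psi_k(\beta_h+\tau/\sqrt{nh})-\psi_k(\beta_h)\}$. By (A.4), $nE\xi_1\to\lambda^T\tau$. Moreover, $\xi_1$ vanishes unless
$$|X_1-x|\le ch\quad\text{and}\quad|Y_1-\beta_h^TZ_1|\le C/\sqrt{nh}.$$
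This event has probability $O(h/\sqrt{nh})$, because $\phi$ is bounded near $(x,\mu(x))$. So $nE\xi_1^2=O\{(nh)^{-1/2}\}\to0$. As $\lambda$ is arbitrary, $\Psi_n(\tau)=\tau-V_n+o_p(1)$.

Lemma 1 now yields $\hat\tau_n=V_n+o_p(1)\xrightarrow{d}N(0,\Sigma)$. Since $\Sigma_{11}=\sigma(x)^2$, the first coordinate of this statement is (3.1).

The left-hand sides of (3.1) and (3.2) differ by the constant $\sqrt{nh}\,r_h=o(\sqrt{nh^5})$, which gives the remaining assertions. ∎

### A.3 *Linear approximation without (C5)*

This section and the next are not needed for Theorem 1.

**Proposition 1.** *Assume (C1)–(C3), $h\to0$ and $\liminf nh^{1+2\delta_0}>0$. If $\{V_n\}$ is tight, then $\hat\tau_n=V_n+o_p(1)$.*

*Proof.* Step 1 did not use (C5), so by Lemma 1 it suffices to recover the conclusion of (b). There $\xi_k$ vanishes outside an event of probability $q=O(\sqrt{h/n})=O(h^{1+\delta_0})$. In the proof of Lemma 2, use the indicator of this event in place of $I_k$. This replaces $p_j+h^2$ in (A.1) by $2q$. With $J=\eta h^{-\delta_0}$, the right-hand side of (A.1) is then at most $C\eta+o(1)$. Since $\eta>0$ is arbitrary, the conclusion of Lemma 2 holds for these variables. ∎

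### A.4 *Verification of the examples*

*Example 1.* Here $\mu\equiv0$ and $\beta_h=b_h=0$. Let $N_s\le2$ be the number of $t\in\{1,\dots,n\}$ with $t+B_t=s$. Almost surely,
$$
\sum_sN_s^2=n+2\,\#\{1\le t<n:\ B_t=1,\ B_{t+1}=0\}\sim\tfrac32n .
$$
Conditionally on $\{B_t\}$, the vector $V_n$ is a sum of independent, centred terms indexed by $s$. They are uniformly $O\{(nh)^{-1/2}\}$, and the $s$th has covariance $N_s^2\{\Sigma+o(1)\}/n$, uniformly in $s$. Lindeberg's theorem gives $V_n\xrightarrow{d}N(0,\frac32\Sigma)$. By Proposition 1, $\hat\tau_n$ has the same limit.

*Example 2.* Conditions (C1)–(C5) hold and $b_h=0$. By (A.3),
$$H(0)=-h^4\int u^4z(u)K(u)\,du+o(h^4).$$
Then (A.4) gives $r_h\sim h^4\int u^4K(u)\,du$. Thus $\sqrt{nh}\,r_h$ is of exact order $n^{1/20}$.

*Example 3.* By symmetry $\mu(v)=v$. Hence $H(b_h)=0$, and we take $\beta_h=b_h$. At $y=hu+w$ the inner integrand in (A.3) equals
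$$\{g_0(w)+\omega(w/(hu))\}/g_0(0).$$
This is bounded. Since $nh^3\to\infty$, it tends to $\rho$ for each $u\ne0$, uniformly in $|w|\le C/\sqrt{nh}$. Dominated convergence gives $\sqrt{nh}\,H(\beta_h+\tau/\sqrt{nh})\to\rho\tau$.

The rest of Step 2 is unchanged, and shows that $V_n\xrightarrow{d}N(0,\Sigma)$ and $\Psi_n(\tau)=\rho\tau-V_n+o_p(1)$. Lemma 1, applied to $\Psi_n/\rho$ and $V_n/\rho$, gives $\hat\tau_n\xrightarrow{d}N(0,\Sigma/\rho^2)$.
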